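# Going higher, but only halfway: Which interaction order do shallow Boltzmann machines need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow Boltzmann machines can efficiently represent more functions when their interaction order is raised. This was recently proved for constant orders, by a communication argument that breaks down before the order reaches $\log n$, where $n$ is the number of visible spins. Yet machines of polynomial size can have order $C\log n$ for any constant $C$. We study this whole range and prove that (i) every shallow machine of size $N$ can be approximated at order $\frac12\log N+2$ with polynomial overhead, and, if its weights are small, simulated exactly at order about $\frac12\log(nN)$; (ii) the constant $\frac12$ is optimal; and (iii) the hierarchy continues past $\log n$: any two orders $O(\log n)$ that differ by $\omega(\log\log n)$ have different efficient reach. The lower bounds need no complexity assumption, allow real weights of polynomial magnitude and arbitrary precision, and hold at constant Kullback–Leibler error. They follow from a new XOR lemma for sparse real polynomials.

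## 1 Introduction

A Boltzmann machine is shallow if no interaction contains two hidden spins. Reinhart and De les Coves [1] showed that the *efficient reach* of shallow machines, the set of targets they simulate with polynomial size, depends on their interaction order. For small weights and every constant $k$, order $k+1$ reaches strictly further than order $k$.

Constant orders are only the bottom of this hierarchy. In [1] an interaction of $k$ spins contributes $2^k$ to the size, so a machine of size $N$ can have order up to $\log N$ (logarithms are to base 2). Efficient machines can therefore have order $C\log n$ for any $C$. The proof in [1] turns a machine of order $k$ into a number-on-the-forehead protocol with $k$ parties. Strong lower bounds for efficiently computable functions with more than $\log n$ parties are a long-standing open problem [6]. Two questions remain:

> *Does the efficient reach keep growing once the order exceeds $\log n$?* (Q1)
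>
> *How much of the available order $\log N$ is really needed?* (Q2)

Our answers are:

> *Yes. No constant multiple of $\log n$ captures all efficient shallow models.* (A1)
>
> *Half of it. Order $\frac12\log N+2$ always suffices for approximation, and no smaller constant than $\frac12$ does.* (A2)

**Statement of results.**

(i) **Halving the interaction order.** Every shallow system of size $N$ and weight $W$ can be approximated to error $\varepsilon$ at order $\frac12\log N+2$ and size $\mathrm{poly}(N,W,1/\varepsilon)$ (Theorem 5). This applies to effective energies and to visible marginals. For small weights, exact simulation is possible at order $\frac12\log(\nu N)+\delta\log n+4$, where $\nu\le n$ visible spins take part in interactions and $\delta>0$ is any constant (Theorem 6).

(ii) **Optimality of one half.** For every $C>0$ and small $\delta>0$, some shallow systems of size $n^C$ can be efficiently simulated at order $(C/2+\delta)\log n$, but at order $(C/2-\delta)\log n$ they require size times weight $n^{\Omega(\log n/\log\log n)}$, even for a crude approximation (Theorem 11).

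(iii) **Hierarchy at all logarithmic orders.** Let $k<k'=O(\log n)$ with $k'-k=\omega(\log\log n)$. Some target can be efficiently simulated at order $k'$, but requires size times weight $n^{\Omega((k'-k)/\log\log n)}$ at order $k$ (Theorem 12).

The hard targets are products of a randomly chosen function over disjoint blocks of spins. We do not give an explicit choice, and we do not separate adjacent orders above $\log n$.

**Comparison with previous work.** The hierarchy of [1] extends a lower bound for restricted Boltzmann machines (RBMs) by Martens et al. [2]. It rests on the $\Omega(n/4^k)$ bound of Babai, Nisan and Szegedy [3] for the $k$-party inner product. Håstad and Goldmann [4] used the same bound for depth-three threshold circuits of bottom fan-in below $\frac12\log n$. With $\log n$ parties the inner product has an efficient protocol [5]. Remark 13 extends the circuit hierarchy to all logarithmic fan-ins.

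Three earlier lines of work handle higher degrees, but do not give (ii) or (iii).

- Razborov and Wigderson [7] allow arbitrary bottom AND gates. Their function is hard at every order, so it does not separate two orders. We borrow their idea of simplifying a sparse polynomial by a random restriction.
- Ben-Eliezer, Hod and Lovett [8] separate adjacent degrees over $\mathbb F_2$ by counting. Direct counting fails here, because the simulating system may have polynomially more parameters than the target.
- The recent correlation bounds beyond degree $\log n$ [9, 10] concern Boolean-valued polynomials, or prime fields with a dependence on the field size. Hidden spins give rise to phases of arbitrary real polynomials.

Our XOR lemma (Theorem 7) is a hybrid argument, like Levin's proof of Yao's XOR lemma [11], and doubles variables as in [3]. The new point is that the resulting predictor averages exponentially many samples but has a short description, so that counting can be applied to a single block.

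The upper bounds use polynomials modulo one, the torus polynomials of [12]. Krishan and Vishwanathan [13] showed how to remove the top monomial of a Boolean function at exponentially small error. We iterate such a step with random rounding, in the manner of lattice decoding [14]. The two-term identity in Lemma 4 is familiar from the simulation of quantum circuits [15], and sampling from a Fourier expansion follows Barron [16]. Lemma 2 is a quantitative form of a construction in [1].

**Structure of the paper.** Section 2 fixes definitions and relates hidden spins to polynomials. Section 3 halves the interaction order. Section 4 proves the XOR lemma, and Section 5 derives the separations. Section 6 concludes, and the appendix proves Lemma 2.

## 2 Shallow systems and polynomial phases

Here we recall the setting of [1] (Section 2.1) and translate between hidden spins and polynomials (Section 2.2).

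### 2.1 Shallow systems, simulations and approximations

Spins take values $\pm1$. A *shallow system* $S$ has $n$ visible spins $\mathbf v$, hidden spins $\mathbf h$, and a Hamiltonian that is a sum of local energy functions on nonempty hyperedges $e$. Each hyperedge contains at most one hidden spin. The *order* is $\max_e|e|$ and the *size* is $N=\sum_e2^{|e|}$. The *weight* $W$ is the largest absolute local energy, or $1$ if that is larger. A family has *small weights* if all local energies lie in $\frac1q\mathbb Z$ with $q,W=\mathrm{poly}(n)$.

The Hamiltonian has the form $P_0(\mathbf v)+\sum_{j\ge1}h_jP_j(\mathbf v)$, and we call $P_j$ the *field* of $h_j$. The effective energy and the free energy are

$$E_S=P_0-\sum_{j\ge1}|P_j|,\qquad F_S=P_0-\sum_{j\ge1}\ln(2\cosh P_j).$$

The visible marginal is $p_S\propto e^{-F_S}$. The system *simulates* $f$ if $E_S-f$ is constant, and does so *efficiently* if $N=\mathrm{poly}(n)$. If all fields satisfy $|P_j(\mathbf v)|\ge\Delta>0$, the simulation has degeneracy one and cut-off at least $\Delta$ in the sense of [1].

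Unless stated otherwise, a polynomial is a real linear combination of monomials $\chi_A(\mathbf v)=\prod_{l\in A}v_l$. Let $\mathcal A(S)$ consist of all sets of visible spins that lie inside a hyperedge. This family is closed under subsets, supports every $P_j$, and has at most $N$ members. We write $\nu\le\min(n,N)$ for the number of visible spins that lie in a hyperedge, and assume $\nu\ge1$. Expectations over spins are uniform.

Our lower bounds exclude the following weak notion of representation.

**Definition 1 (weak representation).** A system $S$ *weakly represents* $f\colon\{\pm1\}^n\to\{\pm1\}$ if $\mathbb E|\Phi-f-c|\le\frac12$ for some constant $c$ and some $\Phi\in\{E_S,F_S\}$.

Every simulation is a weak representation. So is every approximation of $p_f\propto e^{-f}$ with $\kappa=D_{\mathrm{KL}}(p_f\Vert p_S)\le1/500$. Indeed, $\ln(p_f/p_S)=F_S-f-c$ for a constant $c$, and Pinsker's inequality gives

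$$\sum_{\mathbf v}p_f\Bigl|\ln\frac{p_f}{p_S}\Bigr|\le\kappa+2\sum_{\mathbf v}(p_S-p_f)_+\le\kappa+\sqrt{2\kappa}.$$

Since $p_f\ge e^{-2}2^{-n}$, the uniform average is at most $e^2(\kappa+\sqrt{2\kappa})<\frac12$.

### 2.2 From polynomials to hidden spins and back

Any function of a sum of local signs can be simulated at an order one higher than their locality.

**Lemma 2 (ridge simulation, after [1]).** Let $u_1,\dots,u_R\colon\{\pm1\}^n\to\{\pm1\}$ each depend on at most $d$ spins, with repetitions allowed, and put $U=\sum_ju_j$. Let $q,B,\Delta$ be positive integers and let $\varphi\colon\mathbb Z\to\frac1q\mathbb Z\cap[-B,B]$. Then $\varphi(U)$ is simulated by a shallow system of order at most $d+1$, with $2R$ hidden spins and size $O(R^22^d)$. Its local energies and energy shift lie in $\frac1{4q}\mathbb Z$ and have magnitude $\mathrm{poly}(R,B,\Delta)$. All fields have absolute value at least $\Delta$.

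*Proof.* See Appendix A. ∎

Conversely, the energies of a shallow system are combinations of polynomial phases.

**Lemma 3 (phase expansion).** Let $S$ be shallow of order at most $k$, where $k\ge2$, and let $\Phi\in\{E_S,F_S\}$. Then

$$\Phi=c_0+\sum_{m\ge1}c_m\cos R_m,\qquad\sum_{m\ge1}|c_m|\le2NW,$$

where each $R_m$ is a polynomial of degree at most $k-1$ supported on $\mathcal A(S)$.

*Proof.* A hyperedge $e$ contributes at most $2^{|e|}$ coefficients to $P_0$, each of magnitude at most $W$. Since $\chi_A=\cos\bigl(\frac\pi2\sum_{l\in A}(1-v_l)\bigr)$, the term $P_0$ has the required form with coefficient sum at most $NW$.

Hidden spin $j$ contributes $\varphi(P_j)$, where $\varphi(y)=-|y|$ or $\varphi(y)=-\ln(2\cosh y)$. Both functions are 1-Lipschitz. Let $B_j=\max|P_j|$, which we may assume is positive. Expand

$$\varphi\bigl(B_j(2\theta/\pi-1)\bigr)=\sum_{m\ge0}b_m\cos m\theta,\qquad0\le\theta\le\pi.$$

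Parseval's identity for the derivative gives $\sum m^2b_m^2\le8B_j^2/\pi^2$. By Cauchy–Schwarz, $\sum_{m\ge1}|b_m|\le2B_j/\sqrt3$, so the series converges absolutely. Substitute $\theta=\frac\pi2(1+P_j/B_j)$, which has degree at most $k-1$. There are at most $N/2$ hyperedges, so $\sum_jB_j\le NW/2$. The hidden spins thus add at most $NW$ to the coefficient sum. ∎

## 3 Halving the interaction order

Here we remove all high-order interactions from a shallow system. Section 3.1 lowers the degree of a polynomial modulo integers. Sections 3.2 and 3.3 apply this to approximations and simulations.

**Results (informal).** With polynomial overhead, every shallow system can be approximated at order $\frac12\log N$ (Theorem 5) and simulated at order $\frac12\log(\nu N)$ (Theorem 6).

### 3.1 Rounding away high-order monomials

The indicator

$$I_A(\mathbf v)=\prod_{l\in A}\frac{1+v_l}2=2^{-|A|}\sum_{A'\subseteq A}\chi_{A'}(\mathbf v)$$

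is integer valued, and its top coefficient is only $2^{-|A|}$. Modulo integers, a monomial $\chi_A$ can therefore be traded for lower ones at error $2^{-|A|}$. If $N$ such errors are made to add like a random walk, degree $\frac12\log N$ is enough.

**Lemma 4 (degree reduction).** Let $\mathcal A$ be a family of at most $N$ subsets of $\nu\ge1$ spins, closed under subsets. Let $P$ be supported on $\mathcal A$ and let $d\ge1$ be an integer. Let $\mathcal Q$ be the set of polynomials of degree at most $d$ supported on $\mathcal A$.

1. For some $Q\in\mathcal Q$, every value of $P-Q$ is within $\sqrt{\nu N}\,2^{-d-1}$ of an integer.
2. There is a finite expansion $e^{iP}=\sum_{Q\in\mathcal Q}w_Qe^{iQ}$ with $w_Q\ge0$ and $\sum_Qw_Q\le\exp(\pi^2N4^{-d-1})$.

*Proof.* In both parts we process the sets $A\in\mathcal A$ with $|A|>d$ in order of non-increasing size. Each step removes $\chi_A$ and otherwise changes only the coefficients of proper subsets of $A$. Let $\theta$ be the current coefficient of $\chi_A$.

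(1) Round $2^{|A|}\theta$ randomly up or down to an integer $m$ with mean $2^{|A|}\theta$. Put $\xi_A=\theta-m2^{-|A|}$ and subtract $mI_A+\xi_A\chi_A$ from the current polynomial. The final polynomial $Q$ lies in $\mathcal Q$, and

$$P-Q\equiv\sum_A\xi_A\chi_A\pmod1.$$

Given the earlier choices, $\xi_A$ has mean zero and lies in an interval of length at most $2^{-d-1}$. Put $\eta=\sqrt{\nu N}\,2^{-d-1}$. For fixed $\mathbf v$, the Azuma–Hoeffding inequality gives

$$\Pr\Bigl[\bigl|\textstyle\sum_A\xi_A\chi_A(\mathbf v)\bigr|>\eta\Bigr]\le2\exp\Bigl(-\frac{2\eta^2}{N4^{-d-1}}\Bigr)=2e^{-2\nu}<2^{-\nu}.$$

A union bound over the $2^\nu$ configurations proves the claim.

(2) Put $\gamma=\pi2^{-|A|}\le\pi/4$ and write $\theta=2\gamma m+u$ with $m\in\mathbb Z$ and $0\le u<2\gamma$. Since $\chi_A=\pm1$,

$$e^{i\theta\chi_A}=\frac{\sin(2\gamma-u)}{\sin2\gamma}\,e^{2i\gamma m\chi_A}+\frac{\sin u}{\sin2\gamma}\,e^{2i\gamma(m+1)\chi_A}.$$

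In both exponents on the right we may replace $2\gamma\chi_A$ by $2\gamma\chi_A-2\pi I_A$, which involves only proper subsets of $A$. The two coefficients are nonnegative, and their sum is

$$\frac{\cos(\gamma-u)}{\cos\gamma}\le\frac1{\cos\gamma}\le e^{\gamma^2}.$$

Apply this step to every term of the current expansion. Each of the at most $N$ steps multiplies the coefficient sum by at most $\exp(\pi^24^{-d-1})$. ∎

### 3.2 Approximations

**Theorem 5 (approximation at half order).** Let $S$ be shallow with real weights, let $\Phi\in\{E_S,F_S\}$ and let $0<\varepsilon<1$. There are a shallow system $S'$ of order at most $\lceil\frac12\log N\rceil+1$ and a constant $c$ such that, at every configuration,

$$|E_{S'}-\Phi-c|\le\varepsilon\quad\text{and}\quad|F_{S'}-\Phi-c|\le\varepsilon.$$

The size, weight and common denominator of $S'$ are $\mathrm{poly}(N,W,1/\varepsilon)$. For $\Phi=F_S$, it follows that $e^{-2\varepsilon}\le p_{S'}/p_S\le e^{2\varepsilon}$.

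Note that the size depends on $\varepsilon$, unlike in the arbitrary-precision approximations of [1].

*Proof.* Let $d=\lceil\frac12\log N\rceil$. Apply Lemma 4(2) to each phase in Lemma 3 and take real parts. The coefficient sum grows by at most $e^{\pi^2/4}<12$. Signs can be absorbed by adding $\pi$ to a phase, and the sum can be padded with the term $\cos(\pi/2)=0$. Hence

$$\Phi=c_0+\Lambda\,\mathbb E_Q\cos Q,\qquad\Lambda=\lceil24NW\rceil,$$

for a random polynomial $Q$ of degree at most $d$ supported on $\mathcal A(S)$. We make three changes, each with uniform error at most $\varepsilon/4$.

First, replace the expectation by an average of $m=O(N\Lambda^2/\varepsilon^2)$ samples. Suitable samples exist by Hoeffding's inequality and a union bound over $2^\nu\le2^N$ configurations.

Second, let $q=\lceil16N\Lambda/\varepsilon\rceil$. Round the coefficients of each $Q/2\pi$ to multiples of $1/q$ and reduce them modulo one. Each summand becomes $\frac\Lambda m\cos(2\pi U/q)$, where $U$ is a sum of at most $qN$ monomials of degree at most $d$, with repetitions.

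Third, round the values of each summand to multiples of $1/\lceil4m/\varepsilon\rceil$.

Now simulate each summand by Lemma 2 and add the systems, using disjoint hidden spins. The resulting $E_{S'}$ is within $3\varepsilon/4$ of $\Phi$, up to a constant. The number $m'$ of hidden spins does not depend on $\Delta$, and $0\le E_{S'}-F_{S'}\le m'e^{-2\Delta}$. Taking $\Delta=\lceil\ln(4m'/\varepsilon)\rceil$ completes the proof. ∎

### 3.3 Exact simulations

With small weights, a field is determined exactly by a constant number of approximations modulo one.

**Theorem 6 (simulation at half order).** Fix $\delta>0$. Suppose $f$ is simulated by shallow systems of size $N=\mathrm{poly}(n)$ with small weights. Then $f$ is efficiently simulated by shallow systems with small weights and order at most

$$\tfrac12\log(\nu N)+\delta\log n+4.$$

The simulation can have degeneracy one and any polynomially bounded cut-off.

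*Proof.* Let $q$ be the common denominator of the given system $S$. Put $b=\lceil n^\delta\rceil$ and $d=\lceil\log(2b\sqrt{\nu N})\rceil$, so that $d+1$ obeys the stated bound. Choose a constant $L$ with $b^L>2qNW$.

Fix $j\ge0$ and let $T=2qP_j$. This polynomial is integer valued and satisfies $|T|\le qNW$. For $l=1,\dots,L$, Lemma 4(1) gives a polynomial of degree at most $d$ that agrees with $T/b^l$ modulo one up to error $1/(4b)$. Round its coefficients to multiples of $1/(8bN)$ and reduce them modulo one. The resulting polynomial $Q_l$ has error at most $1/(4b)+1/(16b)<1/(2b)$.

Each $U_l=8bNQ_l$ is a sum of fewer than $8bN^2$ monomials, with repetitions. Therefore

$$U=\sum_{l=1}^L(16bN^2)^{l-1}U_l$$

is a sum of $\mathrm{poly}(n)$ monomials of degree at most $d$.

We claim that $U$ determines $T$. Suppose $U(\mathbf v)=U(\mathbf v')$. Since $|U_l(\mathbf v)-U_l(\mathbf v')|<16bN^2$, we have $U_l(\mathbf v)=U_l(\mathbf v')$ for all $l$. Put $z=T(\mathbf v)-T(\mathbf v')$. Then every $z/b^l$ is at distance less than $1/b$ from an integer. If $b^{l-1}$ divides $z$, this forces $b^l$ to divide $z$. By induction $b^L$ divides $z$, and $|z|<b^L$ gives $z=0$.

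Thus $P_0$, and each $-|P_j|$, has the form $\varphi(U)$ for its own $U$, with values in $\frac1{2q}\mathbb Z$ bounded by $NW$. Simulate these at most $N$ nonzero terms by Lemma 2 and add the systems, using disjoint hidden spins. ∎

## 4 An XOR lemma for sparse polynomial phases

Here we construct functions that have little correlation with the phases of Lemma 3. Section 4.1 states the bound. Section 4.2 treats one block by counting, and Section 4.3 reduces many blocks to one.

**Results (informal).** The product of a random function over disjoint blocks has very small correlation with every sparse phase of sufficiently lower degree. This holds even if the phase has far more parameters than the function (Theorem 7).

### 4.1 The hard targets

Write $\binom K{\le\ell}=\sum_{j\le\ell}\binom Kj$. Let $\mathcal G(K,\ell)$ be the set of functions $g=(-1)^p$ on $\{\pm1\}^K$, where $p$ is a polynomial over $\mathbb F_2$ of degree at most $\ell$ in the bits $(1+v_l)/2$. It has $2^\mu$ elements, where $\mu=\binom K{\le\ell}$. For $\ell=K$ it contains every $\pm1$-valued function. On $t$ disjoint blocks of $K$ spins, define

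$$g^{\otimes t}(x_1,\dots,x_t)=g(x_1)\cdots g(x_t).$$

**Theorem 7 (XOR lemma).** Let $K,\ell,r,s,t,D,M$ be positive integers with $\ell\le K$ and $s\le t$. Suppose that

$$M\,(rs/t)^D<1\tag{4.1}$$

and

$$\mu\ge100\,(s+K)\,(s+1)^D\binom K{\le r}.\tag{4.2}$$

Then all but a fraction $2^{-\mu/10}$ of the functions $g\in\mathcal G(K,\ell)$ have the following property. For every real polynomial $P$ of degree at most $r$ with at most $M$ monomials,

$$\bigl|\mathbb E\,g^{\otimes t}e^{iP}\bigr|\le2\cdot2^{-s/11}.$$

The number of blocks need not be exponential in the degree. This is why the theorem applies beyond degree $\log n$. We keep its parameters for the rest of this section.

### 4.2 One block

For functions on one block, write $\langle g,\psi\rangle=\mathbb E\,g\psi$ and $\|\psi\|^2=\mathbb E|\psi|^2$.

**Definition 8 (predictor).** A *predictor* is a function on $\{\pm1\}^K$ of the form

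$$\psi(y)=\mathbb E_{\omega\in\{\pm1\}^s}\,e^{iR(y,\omega)},$$

where $R$ is a real polynomial of degree at most $r$ in $y$ and at most $D$ in $\omega$.

**Lemma 9 (most functions are unpredictable).** Assume (4.2) and put $\tau=2^{-s-5}$. All but a fraction $2^{-\mu/10}$ of the functions $g\in\mathcal G(K,\ell)$ satisfy

$$|\langle g,\psi\rangle|^2\le\tfrac34\|\psi\|^2+8\tau\quad\text{for every predictor }\psi.\tag{4.3}$$

*Proof.* The polynomial $R$ has $m\le(s+1)^D\binom K{\le r}$ coefficients, and $m\le\mu\le2^K$. They matter only modulo $2\pi$. Rounding them to multiples of $2\pi\cdot2^{-s-K-7}$ changes $\psi$ by at most $\tau$ at every point. There are at most $2^{m(s+K+7)}$ rounded predictors.

Fix a rounded predictor $\psi'$, and call $g$ *close* to it if $|\langle g,\psi'\rangle|^2>\frac34\|\psi'\|^2$. For unit vectors $g,g'$, the largest eigenvalue of their Gram matrix is $1+|\langle g,g'\rangle|$, so

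$$|\langle g,\psi'\rangle|^2+|\langle g',\psi'\rangle|^2\le\bigl(1+|\langle g,g'\rangle|\bigr)\|\psi'\|^2.$$

If both $g$ and $g'$ are close, then $|\langle g,g'\rangle|>\frac12$. Hence one of $\pm gg'\in\mathcal G(K,\ell)$ equals $-1$ on less than a quarter of the cube.

We count such elements of $\mathcal G(K,\ell)$. By averaging over centres, such a function equals $-1$ on less than a quarter of some Hamming ball of radius $\ell$. This ball has $\mu$ points, and the values on it determine a polynomial of degree at most $\ell$, by Möbius inversion. So there are at most $2^K\binom\mu{\le\mu/4}\le2^{K+0.82\mu}$ such functions. Fixing $g'$ shows that at most $2^{K+1+0.82\mu}$ functions $g$ are close to $\psi'$.

By (4.2), $m(s+K+7)+K+1\le6m(s+K)\le0.06\mu$. Thus at most $2^{0.88\mu}$ functions are close to some rounded predictor. For every other $g$ and every predictor $\psi$,

$$|\langle g,\psi\rangle|\le\tfrac{\sqrt3}2(\|\psi\|+\tau)+\tau\le\tfrac{\sqrt3}2\|\psi\|+2\tau.$$

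Squaring and using $\|\psi\|\le1$ gives (4.3). ∎

### 4.3 Many blocks

*Proof of Theorem 7.* Fix $g$ satisfying (4.3), and let $P$ be given.

**Restricting to $s$ blocks.** Choose $s$ of the $t$ blocks uniformly at random. A monomial of $P$ meets at most $r$ blocks. It meets $D$ or more chosen blocks with probability at most $\binom rD(s/t)^D\le(rs/t)^D$. By (4.1), there is a choice for which every monomial meets fewer than $D$ chosen blocks.

Fix the other blocks to values that do not decrease the absolute correlation. It remains to bound $|\mathbb EZ|$, where

$$Z(x_1,\dots,x_s)=g(x_1)\cdots g(x_s)\,e^{iP(x_1,\dots,x_s)}$$

and $P$ now denotes the restricted polynomial.

**Two samples per block.** Draw independent uniform points $x_j^+,x_j^-\in\{\pm1\}^K$ for $j=1,\dots,s$. For $0\le j\le s$, define

$$V_j=\mathbb E_{x^\pm}\Bigl|\mathbb E_\omega\,Z\bigl(x_1^{\omega_1},\dots,x_j^{\omega_j},x_{j+1}^+,\dots,x_s^+\bigr)\Bigr|^2.$$

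Then $V_0=1$, and $V_s\ge|\mathbb EZ|^2$ by Jensen's inequality.

**Each block gains a constant factor.** Fix $j\ge1$ and all samples outside block $j$. Put

$$\psi(y)=g(y)\,\mathbb E_\omega\,Z\bigl(x_1^{\omega_1},\dots,x_{j-1}^{\omega_{j-1}},y,x_{j+1}^+,\dots,x_s^+\bigr).$$

We check that $\psi$ is a predictor. The prefactor cancels the factor $g(y)$ in $Z$. Every function of $x_l^{\omega_l}$ is affine in $\omega_l$. Hence each monomial of $P$ becomes a polynomial of degree at most $r$ in $y$ and less than $D$ in $\omega$. Each remaining factor $g$ is constant or has the form $e^{i(\alpha+\beta\omega_l)}$ with real $\alpha,\beta$, and can be absorbed into $R$.

The inner average in $V_{j-1}$ is $(g\psi)(x_j^+)$. The one in $V_j$ is $\frac12\bigl((g\psi)(x_j^+)+(g\psi)(x_j^-)\bigr)$. Averaging their squared moduli over the two independent samples gives

$$V_{j-1}=\mathbb E\|\psi\|^2,\qquad V_j=\tfrac12\mathbb E\|\psi\|^2+\tfrac12\mathbb E|\langle g,\psi\rangle|^2,$$

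where the expectations are over the remaining samples. By (4.3), $V_j\le\frac78V_{j-1}+4\tau$. Therefore

$$|\mathbb EZ|^2\le V_s\le(7/8)^s+32\tau\le2\,(7/8)^s.$$

Since $\sqrt{7/8}<2^{-1/11}$, the theorem follows. ∎

## 5 Separations at logarithmic interaction order

Here we turn the XOR lemma into a lower bound for shallow systems (Section 5.1). We apply it to random tables (Section 5.2) and to random polynomials (Section 5.3).

**Results (informal).** The constant $\frac12$ of Section 3 cannot be lowered (Theorem 11), and the efficient reach keeps growing through all orders $O(\log n)$ (Theorem 12).

### 5.1 A lower bound on size times weight

**Lemma 10 (cost of low order).** Fix $0<\alpha<1$ and put $t=\lfloor n^\alpha\rfloor$. Let $1\le r<\ell\le K=O(\log n)$, and suppose that

$$\lambda:=\log\Bigl(\tbinom K{\le\ell}\big/\tbinom K{\le r}\Bigr)=\omega(\log\log n).$$

Regard $g^{\otimes t}$ as a function of $n$ spins that depends on the first $tK$. For all but a vanishing fraction of $g\in\mathcal G(K,\ell)$, every shallow system of order at most $r+1$ that weakly represents $g^{\otimes t}$ satisfies

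$$NW\ge n^{\Omega(\lambda/\log\log n)}.$$

*Proof.* Let $n$ be large and choose

$$D=\Bigl\lfloor\frac\lambda{5\log\log n}\Bigr\rfloor,\qquad s=\Bigl\lfloor\frac\alpha2D\log n\Bigr\rfloor,\qquad M=2^s.$$

Since $\lambda\le K$, we have $s+1\le(\log n)^2$. Hence $rs/t\le n^{-2\alpha/3}$, while $M\le n^{\alpha D/2}$. This gives (4.1). Also $(s+1)^D\le2^{2\lambda/5}$ and $100(s+K)\le2^{\lambda/2}$, which gives (4.2). Take $g$ as in Theorem 7, and put $f=g^{\otimes t}$ and $\rho=2\cdot2^{-s/11}$.

Suppose $\mathbb E|\Phi-f-c|\le\frac12$ for a system of order at most $r+1$ and size $N\le M$. By Lemma 3,

$$\Phi-c=c'+\sum_{m\ge1}c_m\cos R_m,\qquad\sum_{m\ge1}|c_m|\le2NW,$$

where each $R_m$ has degree at most $r$ and at most $M$ monomials. Taking expectations shows that $|c'|\le2NW+\frac32$. Apply Theorem 7 to each $R_m$ and to the zero polynomial. Since $NW\ge2$,

$$\tfrac12\le\mathbb E\,f\cdot(\Phi-c)\le\bigl(4NW+\tfrac32\bigr)\rho\le5NW\rho.$$

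Thus $NW\ge2^{s/11}/20$. This inequality also holds when $N>M$, and it is the claimed bound. ∎

### 5.2 Optimality of one half

**Theorem 11 (sharp threshold).** Fix $C>0$ and $0<\delta<\min(1,C/2)$. For large $n$ there is a target $f\colon\{\pm1\}^n\to\{\pm1\}$ with the following properties.

1. A shallow system of size at most $n^C$ with small weights simulates $f$.
2. A shallow system of order at most $(C/2+\delta)\log n$ with small weights efficiently simulates $f$.
3. Every shallow system of order at most $(C/2-\delta)\log n$ that weakly represents $f$ satisfies $NW\ge n^{\Omega(\log n/\log\log n)}$.

*Proof.* In Lemma 10, take

$$\alpha=\delta/3,\qquad K=\ell=\lfloor(C-\delta)\log n\rfloor,\qquad r=\lfloor(C/2-\delta)\log n\rfloor.$$

Then $K/2-r\ge\frac\delta2\log n-\frac12$. Hoeffding's bound $\binom K{\le r}\le2^Ke^{-2(K/2-r)^2/K}$ gives $\lambda=\Omega(\log n)$. This proves (3) for $f=g^{\otimes t}$ and almost every $g$.

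The product of the signs $u_j=g(x_j)$ is a function of their sum. Lemma 2 therefore simulates $f$ with small weights and size $O(t^22^K)=O(n^{C-\delta/3})$, which proves (1).

This system has $\nu\le tK\le n^{\delta/2}$. Theorem 6, applied with $\delta/2$, lowers its order to at most $(C/2+3\delta/4)\log n+4$. This proves (2). ∎

Since $C$ is arbitrary, no order $a\log n$ with constant $a$ attains the efficient reach of all shallow models with small weights.

### 5.3 The hierarchy beyond $\log n$

**Theorem 12 (hierarchy at all logarithmic orders).** Let $2\le k<k'=O(\log n)$ be integers depending on $n$, with $k'-k=\omega(\log\log n)$. There is a target $f\colon\{\pm1\}^n\to\{\pm1\}$ that is efficiently simulated by shallow systems of order $k'$ with small weights, while every shallow system of order at most $k$ that weakly represents $f$ satisfies

$$NW\ge n^{\Omega((k'-k)/\log\log n)}.$$

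*Proof.* In Lemma 10, take $\alpha=\frac12$, $r=k-1$, $\ell=k'-1$ and $K=3\ell$. For $1\le j\le\ell$ we have $\binom Kj\ge2\binom K{j-1}$, and hence $\binom K{\le j}\ge2\binom K{\le j-1}$. So $\lambda\ge k'-k$, which gives the lower bound for $f=g^{\otimes t}$.

For the upper bound, write $f=(-1)^{\sum_AI_A}$. The sum runs over at most $t2^K=\mathrm{poly}(n)$ sets $A$, each of size at most $\ell$. Thus $f$ is a function of the sum of the signs $2I_A-1$. Lemma 2 simulates it at order $\ell+1=k'$, with small weights and polynomial size. ∎

**Remark 13 (depth-three circuits).** The same $f$ is a parity of polynomially many ANDs of fan-in at most $\ell$. Suppose it is also computed by a circuit with $\sigma$ wires that is a majority of symmetric gates of arbitrary gates of fan-in at most $r$.

Each symmetric gate, with values $\pm1$, is a function of a count in $\{0,\dots,\sigma\}$. The count is a polynomial of degree at most $r$ with at most $\sigma2^r$ monomials. By the discrete Fourier transform, the gate is a combination of $\sigma+1$ phases of multiples of this polynomial, with coefficients of modulus at most one.

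Let $Y$ be the sum of the inputs to the majority gate, so that $f\cdot(Y+\frac12)\ge\frac12$ when ties are resolved to $+1$. With $M$ and $\rho$ as in Lemma 10, either $\sigma2^r>M$ or $\frac12\le(\sigma+1)^2\rho$. In both cases $\sigma\ge n^{\Omega((\ell-r)/\log\log n)}$. So the bottom fan-in hierarchy of [4] also continues through all logarithmic fan-ins, with gaps $\omega(\log\log n)$.

## 6 Conclusion and outlook

### 6.1 Summary of results

**Halving the interaction order.** A shallow system of size $N$ can have order $\log N$, but the upper half of this range can be removed at polynomial cost and inverse-polynomial error (Theorem 5). The lower half cannot be removed, even at constant error (Theorem 11). For exact simulation the threshold is the same up to an additive term of about $\frac12\log\nu$ (Theorem 6).

**The hierarchy.** The growth of efficient reach found in [1] does not end where its communication argument ends. It continues through every order that a system of polynomial size can have (Theorem 12), and it holds for marginals at constant Kullback–Leibler error as well as for simulations.

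### 6.2 Outlook

**Are adjacent orders always separated?** The gap $\omega(\log\log n)$ comes from the factor $(s+1)^D$ in (4.2). Reaching gap one seems to require more information about predictors than their number of parameters.

**Does exactness cost additional order?** The term $\frac12\log\nu$ in Theorem 6 comes from the union bound in Lemma 4(1). We do not know whether it is necessary.

**Can the targets be explicit, or the weights unrestricted?** Any function satisfying (4.3) can serve as the block function, but we obtain such functions only by counting. Our bounds constrain the product $NW$, so they leave open whether exponentially large weights can make up for a lower order.

## Appendix A: Proof of Lemma 2

As in [1], we subtract a large quadratic term to make the target concave, and restore it with further hidden spins.

Put $z=(U+R)/2\in\{0,\dots,R\}$, $L=BR+\Delta$ and

$$G(z)=\varphi(2z-R)-L(2z-R)^2.$$

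The second differences $G''(j)=G(j+1)-2G(j)+G(j-1)$ lie within $4B$ of $-8L$. Define $a_1=4L$ and $a_{j+1}=-G''(j)-a_j$ for $1\le j<R$. By induction $|a_j-4L|\le4B(j-1)$, so $a_j\ge4\Delta$.

The function $|z-j+\frac12|$ has second difference $1$ at $z=j-1$ and $z=j$, and $0$ at all other integers. Hence $G(z)+\sum_ja_j|z-j+\frac12|$ has vanishing second differences at $1,\dots,R-1$. It therefore equals an affine function $\alpha+\beta z$ on $\{0,\dots,R\}$, with $\alpha,\beta\in\frac1{2q}\mathbb Z$.

Next, $|U|\le R$ gives $|(R+1)u_j-U|=R+1-u_jU\ge1$. Summing over $j$ yields $U^2=R(R+1)-\sum_j|(R+1)u_j-U|$. Since $\varphi(U)=G(z)+LU^2$,

$$\varphi(U)=\alpha+LR(R+1)+\beta z-\sum_{j=1}^R\bigl|a_j(z-j+\tfrac12)\bigr|-\sum_{j=1}^R\bigl|L\bigl((R+1)u_j-U\bigr)\bigr|.$$

Up to a constant, this is the effective energy of a shallow system with $2R$ hidden spins. Each field is an affine function of $u_1,\dots,u_R$ and has absolute value at least $\Delta$. There are $O(R^2)$ hyperedges, each with at most $d+1$ spins. The bounds on denominators and magnitudes follow from the displayed coefficients. ∎
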